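# Strong Approximation of the Entries of High-Dimensional Sample Correlation Matrices by Independent Normal Variables

Claude

*Autonomous unpublished manuscript*

In this paper, we determine when the entries of a sample correlation matrix can be replaced, all at once, by independent normal variables. The data form a $p\times n$ array of independent standardized variables, whose laws may all be different and may be discrete. We assume bounded moments of some order larger than $2+4\gamma$ when $p=O(n^\gamma)$, $\gamma\ge1/2$, or stretched exponential tails when $\log p$ is at most a small power of $n$. We prove that the correlations, multiplied by $\sqrt n$, can be coupled with independent standard normal variables so that the largest error tends to zero in probability if and only if $p=o(n)$. For larger $p$, we find the exact level above which the entries can still be coupled. It is any level tending to infinity when $p\asymp n$, and it is $\sqrt{2\log(p/n)}$ when $p/n\to\infty$.

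## 1. Introduction

Many tests of independence for $p$ variables are based on individual sample correlations $\hat\rho_{ij}$. One looks at the largest of them, at those above a threshold, or at the graph which these form. Such tests are usually calibrated as if the variables $\sqrt n\hat\rho_{ij}$ were independent and standard normal, where $n$ is the sample size. However, about $p^2/2$ correlations are computed from only $np$ numbers, so this approximation must fail somewhere in high dimension. Our aim is to find where.

The largest entry is well understood. For i.i.d. data and $p\asymp n$, Jiang [1] obtained its limiting distribution. Zhou [2] and Liu et al. [3] weakened his moment condition, and Li et al. [4] gave a necessary and sufficient one under finite variance. Cai and Jiang [5] and Shao and Zhou [6] treated $p\gg n$, and Heiny et al. [7] proved convergence of the point process of extreme entries. Ding [8] allowed the variables to have different distributions, assuming $p\asymp n$ and more than thirty moments. That paper asks whether fewer moments suffice and whether the result extends to $p/n\to\infty$. In each of these works, the extreme entries are shown to behave like those of an independent normal array.

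Approximations of the whole matrix have required a much smaller dimension. For Gaussian data, Bubeck et al. [9] and Jiang and Li [10] proved that the normalized sample covariance matrix is close in total variation to a Gaussian matrix when $p^3=o(n)$, and this order is sharp [9]. Bubeck and Ganguly [11] extended this to log-concave data, up to logarithms. Fang and Koike [12] obtained a Wasserstein bound in the same range under moment conditions. The closest work to ours concerns uniform points on a sphere, which correspond to Gaussian data. Liu et al. [13] and Bangachev and Bresler [14] placed the graph of correlations above one threshold between two Erdős–Rényi graphs. In [14] it suffices that $n$ exceed the mean degree by a power of $\log p$. For Gaussian data, the Bartlett decomposition also gives an entrywise coupling when $p\log p=o(n)$.

We construct an entrywise coupling for data that need not be identically distributed or continuous, and we give a necessary and sufficient condition for its error to vanish. To our knowledge, the exact condition is new even for Gaussian data. As a corollary, both questions of [8] have a positive answer for the limiting distribution.

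The proof adds one row at a time, as in [13]. Each row is embedded in a martingale, following Eldan et al. [15], and the interpolation is turned into a flow by integration by parts, as in Ledoux et al. [16]. The main new step is to integrate by parts in an order that is chosen adaptively. This keeps all coordinates of the velocity small without the usual factor $\sqrt{\log p}$. Protecting the coordinates that are most at risk is an idea from discrepancy theory [17, 18] and from the greedy rule of Dietz and Sleator [19].

Section 2 states the results. Section 3 collects some lemmas, proves two propositions, and derives the results from them.

## 2. Main Results

Let $(x_{ik})$ be a $p\times n$ data matrix, where $p=p_n\ge3$. Put $\bar x_i=n^{-1}\sum_kx_{ik}$ and

$$
\omega_{ij}=\frac1n\sum_{k=1}^n(x_{ik}-\bar x_i)(x_{jk}-\bar x_j),\qquad
\hat\rho_{ij}=\frac{\omega_{ij}}{\sqrt{\omega_{ii}\omega_{jj}}}. \tag{1}
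$$

If row $i$ is constant, we set $\hat\rho_{ii}=1$ and $\hat\rho_{ij}=\hat\rho_{ji}=0$ for $j\ne i$. The sample correlation matrix is $R_n=(\hat\rho_{ij})$. We make the following assumptions, in which $K,\gamma,q,\alpha,\beta$ do not depend on $n$.

- **(i)** The $x_{ik}$ are independent, with $Ex_{ik}=0$ and $Ex_{ik}^2=1$. Their laws may depend on $i$, $k$ and $n$.
- **(ii)** One of the following holds:
  - (a) $p\le Kn^\gamma$ and $\sup_{i,k}E|x_{ik}|^q\le K$, where $\gamma\ge1/2$ and $q>2+4\gamma$;
  - (b) $\log p\le Kn^\beta$ and $\sup_{i,k}E\exp(|x_{ik}|^\alpha/K)\le2$, where $\alpha>0$ and $0<\beta<\alpha/(8+12\alpha)$.

A *coupling* is a probability space that carries the data together with i.i.d. standard normal variables $g_{ij}$, $1\le i<j\le p$. For a level $u\ge0$, define

$$
\tau_u(x)=\operatorname{sgn}(x)(|x|-u)_+,\qquad
\Delta_n(u)=\max_{i<j}\big|\tau_u(\sqrt n\hat\rho_{ij})-\tau_u(g_{ij})\big|. \tag{2}
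$$

Thus $\Delta_n(0)$ is the largest error in the whole matrix. If $\Delta_n(u)\le\delta$, then $|\sqrt n\hat\rho_{ij}-g_{ij}|\le\delta$ for every pair at which either array exceeds $u+\delta$ in absolute value.

**Theorem 1.** Assume (i) and (ii). There are constants $C,c>0$, depending only on the constants in (ii), with the following property. For every $n$ and every $u\ge0$, there is a coupling in which, with probability at least $1-Cn^{-c}$,

$$
\Delta_n(u)\le C\Big\{w\log\Big(2+\frac1w\Big)+\frac{n^{-c}}{\log p}\Big\},\qquad
w=w_n(u)=(1+u)^2e^{-u^2/4}\sqrt{\frac pn}. \tag{3}
$$

In the same coupling, (3) also holds with $\omega_{ij}$ in place of $\hat\rho_{ij}$.

**Theorem 2.** Assume (i) and (ii), and let $u_n\ge0$. Couplings with $\Delta_n(u_n)\to0$ in probability exist if and only if

$$
\frac pn\,e^{-(u_n+\epsilon)^2/2}\longrightarrow0\quad\text{for every }\epsilon>0. \tag{4}
$$

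In particular:

1. The whole matrix ($u_n=0$) can be coupled if and only if $p=o(n)$.
2. If $p/n\to y\in(0,\infty)$, the condition is $u_n\to\infty$.
3. If $p/n\to\infty$, the condition is $\liminf\big(u_n-\sqrt{2\log(p/n)}\big)\ge0$.

The condition does not depend on the distributions of the data. The next theorem shows that the factor $\sqrt{p/n}$ in (3) is also needed for every population.

**Theorem 3.** Assume (i), $\sup_{i,k}Ex_{ik}^4\le K$, $p\le Kn$ and $0\le u\le K$. There are $c,p_0>0$, depending only on $K$, such that, for $p\ge p_0$, every coupling satisfies

$$
E\min\{1,\Delta_n(u)^2\}\ge c\,p/n. \tag{5}
$$

We give two consequences of Theorem 1. Let $T_n=\max_{i<j}|\omega_{ij}|$ and $L_n=\max_{i<j}|\hat\rho_{ij}|$.

**Corollary 1.** Assume (i), (ii) and $p\to\infty$. For every $t\in\mathbb R$,

$$
P\big(nL_n^2-4\log p+\log\log p\le t\big)\longrightarrow\exp\Big\{-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big\}, \tag{6}
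$$

and the same holds for $T_n$.

The centering in (6) is that of [1]; the sign of $\log\log p$ is misprinted in [8].

**Corollary 2.** Assume (i) and (ii). Let $\mathcal G_n$ be the graph whose edges are the pairs with $\sqrt n|\hat\rho_{ij}|>u_n$, and let $\pi_n=P(|g_{12}|>u_n)$, where $u_n\ge0$. Suppose that $\pi_n\ge p^{-3}$ and $p\pi_n\log^4(e/\pi_n)=o(n)$. Then $\mathcal G_n$ can be coupled with two Erdős–Rényi graphs $\mathcal G_n^\pm$, with edge probabilities $(1+o(1))\pi_n$, so that

$$
P(\mathcal G_n^-\subset\mathcal G_n\subset\mathcal G_n^+)\longrightarrow1.
$$

**Remark 1.** For $p\asymp n$, assumption (ii) asks for a moment of some order larger than six. The number six cannot be lowered. Indeed, for i.i.d. data with finite variance, (6) implies that all moments of order less than six are finite [4].

**Remark 2.** Let $n^{1-c}\le p\le Kn$, with $c$ as in Theorem 1 and $n$ large. By Theorems 1 and 3, the smallest possible value of $(E\min\{1,\Delta_n(0)^2\})^{1/2}$ lies between constant multiples of $\sqrt{p/n}$ and $\sqrt{p/n}\log(2+n/p)$. We do not know whether the logarithm is needed. The range of $\beta$ in (ii)(b) has not been optimized, and for i.i.d. data (6) is known in a wider range [6].

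## 3. Proof of Main Results

Write $\ell=\log(np)$. We use $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Functions of one variable act on vectors coordinatewise. The constants $C,c>0$ may change from line to line. We use the inequalities of Bernstein and Chernoff, and the basic properties of sub-Gaussian variables, as given in [20, Chapter 2].

We begin with three known results and an embedding lemma.

**Lemma 1** (see Theorem 8.2.1 in [21]). Let $\Xi_t$ and $W_t$, $0\le t\le t_*$, be jointly measurable random vectors in $\mathbb R^d$. Suppose that the law of $\Xi_t$ is weakly continuous in $t$, that $\int_0^{t_*}E|W_t|^2dt<\infty$, and that

$$
Ef(\Xi_t)-Ef(\Xi_0)=\int_0^tE\langle W_s,\nabla f(\Xi_s)\rangle\,ds
$$

for all $t$ and all $f\in C_c^\infty(\mathbb R^d)$. Put $v_t(z)=E(W_t\mid\Xi_t=z)$. Then there is a random absolutely continuous path $\Pi$ such that $\Pi(t)$ has the law of $\Xi_t$ for every $t$, and $\Pi'(t)=v_t(\Pi(t))$ for almost every $t$.

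**Lemma 2** (see Corollary 1.8 in [22]). If $d_1,\dots,d_n$ are independent and centered, and $r\ge2$, then, for $x>0$,

$$
P\Big(\Big|\sum_kd_k\Big|>x\Big)\le C_rx^{-r}\sum_kE|d_k|^r+2\exp\Big\{-\frac{c_rx^2}{\sum_kEd_k^2}\Big\}.
$$

**Lemma 3** (see Corollary 3.6 in [23]). Let $\Gamma$ be a symmetric $p\times p$ matrix with zero diagonal. Suppose that the entries above the diagonal are independent, symmetrically distributed and bounded by $1$, with variance $\pi$. Then $E\|\Gamma\|\le C(\sqrt{p\pi}+\sqrt{\log p})$.

**Lemma 4.** Let $Ex=0$, $Ex^2=1$ and $|x|\le M$. There is a continuous martingale $X(t)$, with $X(0)=0$ and $|X(t)|\le M$, whose limit has the law of $x$ and whose quadratic variation is $\int_0^t\sigma^2(s)ds$, where

$$
\sigma^2(t)\le M^2,\qquad E\sigma^2(t)=e^{-t},\qquad E\sigma^4(t)\le e^{-t}Ex^4. \tag{7}
$$

*Proof.* The law of $x$ is a mixture of centered laws on two points $-a$ and $a'$, with $a,a'\in[0,M]$ [24, Lemma 14.4]. Draw $(a,a')$ first; note that $E(aa')=1$. Then run the Wright–Fisher diffusion on $[-a,a']$,

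$$
dX=\sigma\,dB,\qquad \sigma^2=(X+a)(a'-X),\qquad X(0)=0,
$$

where $B$ is a Brownian motion. Itô's formula gives $E(\sigma^2(t)\mid a,a')=aa'e^{-t}$. Hence the limit of $X$ has the centered law on $\{-a,a'\}$. The rest of (7) follows from $\sigma^2\le(a+a')^2/4$ and

$$
E(x^4\mid a,a')=aa'(a^2-aa'+a'^2)\ge aa'(a+a')^2/4.\qquad\square
$$

The first proposition rewrites a second derivative as a first derivative along a vector with small coordinates. We write $A_{SB}$ for the submatrix of $A$ with rows in $S$ and columns in $B$.

**Proposition 1.** Let $A=(a_{jl})$ be a symmetric matrix indexed by a finite set $J$, and let $b\ge1$ be an integer. Let $\zeta_j$, $j\in J$, be independent, with positive locally Lipschitz densities $f_j$. Suppose that the scores $\xi_j=-f_j'(\zeta_j)/f_j(\zeta_j)$ satisfy

$$
E\xi_j^2\le\kappa^2,\qquad E\exp\{\xi_j^2/(\kappa L)^2\}\le2
$$

for some $\kappa>0$ and $L\ge1$. Then there is a vector $V$, which is a Borel function of $A$ and $\xi$, with the following properties.

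(a) We have $|V|_\infty\le2|A|_\infty\sum_l|\xi_l|$. For every $F$ with bounded continuous derivatives up to order two,

$$
E\langle A,\nabla^2F(\zeta)\rangle=E\langle V,\nabla F(\zeta)\rangle. \tag{8}
$$

(b) Let $k_0\ge0$ be an integer with $|J|\le2^{k_0}b$. Let $\lambda_k>0$ be such that $\|A_{SB}\|\le\lambda_k$ for all disjoint $S,B$ with $|S|\le2^kb$ and $|B|\le b$. Then, for an absolute constant $c>0$,

$$
P\Big(|V|_\infty>8\kappa\sum_{k=1}^{k_0}\lambda_k+5\kappa b|A|_\infty\Big)\le(k_0+1)|J|e^{-cb/L^4}. \tag{9}
$$

The second proposition gives the coupling for bounded data and for the sums

$$
z_{ij}=\frac1{\sqrt n}\sum_{k=1}^nx_{ik}x_{jk}.
$$

**Proposition 2.** Assume (i), $|x_{ik}|\le M$, $Ex_{ik}^4\le K$ and $M^4\ell^6\le\sqrt n$. For every $u\ge0$, there is a coupling in which, with probability at least $1-C/n$,

$$
\max_{i<j}|\tau_u(z_{ij})-\tau_u(g_{ij})|\le C\Big\{w\log\Big(2+\frac1w\Big)+\frac{M^4\ell^5}{\sqrt n}\Big\}. \tag{10}
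$$

Here $w=w_n(u)$, and $C$ depends only on $K$.

**Proof of Proposition 1.** The indices are selected in rounds $r=0,1,\dots$, starting from $J_0=J$ and $h^0=0$. In round $r$, let $B_r$ consist of the $b$ indices $j\in J_r$ with the largest $|h_j^r|$. Ties are broken by a fixed order, and $B_r=J_r$ if $|J_r|\le b$. Put $J_{r+1}=J_r\setminus B_r$ and

$$
V_j=2h_j^r+\sum_{l\in B_r}a_{jl}\xi_l\quad(j\in B_r),\qquad
h_j^{r+1}=h_j^r+\sum_{l\in B_r}a_{jl}\xi_l\quad(j\in J_{r+1}). \tag{11}
$$

There are at most $|J|$ rounds. We have $V_j=\sum_le_{jl}a_{jl}\xi_l$, where $e_{jl}$ equals $2$, $1$ or $0$ according as $l$ is selected before, together with, or after $j$. This gives the bound in (a).

The value $\xi_l$ is not used until $l$ has been selected, and by then $e_{jl}$ is determined. So $e_{jl}$, as a function of $\zeta$, does not depend on $\zeta_l$. Integration by parts in $\zeta_l$ alone gives

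$$
E[e_{jl}\xi_l\,\partial_jF(\zeta)]=E[e_{jl}\,\partial_l\partial_jF(\zeta)].
$$

Multiply by $a_{jl}$ and sum over $j,l$. Since $A$ and $\nabla^2F$ are symmetric and $e_{jl}+e_{lj}=2$, we obtain (8).

Now we prove (b). The selection is unchanged when all scores are divided by $\kappa$, so we may take $\kappa=1$. Given the earlier rounds, $B_r$ is fixed, and the $\xi_l$, $l\in B_r$, are independent with their original laws. They are centered, since each $f_l'$ is integrable. By Bernstein's inequality for the sub-exponential variables $\xi_l^2$,

$$
\sum_{l\in B_r}\xi_l^2\le2b\quad\text{for all }r, \tag{12}
$$

except with probability $|J|e^{-cb/L^4}$.

For $\theta\ge0$, let $S_r(\theta)=\{j\in J_r:|h_j^r|>\theta\}$. Fix $\theta$ and $1\le k\le k_0$, and write $N=2^kb$ and $\lambda=\lambda_k$. We claim that, on (12) and outside a further event of probability $|J|e^{-cb/L^2}$,

$$
\max_r|S_r(\theta)|\le N\quad\Longrightarrow\quad\max_r|S_r(\theta+4\lambda)|\le N/2. \tag{13}
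$$

To prove this, put $Q_r=\sum_{j\in J_r}\tau_\theta(h_j^r)^2$ and $Q=8N\lambda^2$. Define

$$
d_r=2\sum_{j\in J_{r+1}}\sum_{l\in B_r}\tau_\theta(h_j^r)a_{jl}\xi_l
$$

if $|S_r(\theta)|\le N$ and $Q_r\le Q$, and $d_r=0$ otherwise. Given the earlier rounds, $d_r$ is a linear form in $(\xi_l)_{l\in B_r}$ whose coefficient vector has norm at most $2\lambda\sqrt Q$. Its conditional moment generating function at $y$ is therefore at most $\exp(Cy^2L^2\lambda^2Q)$. Since $\sum_{s\ge0}(1-b/N)^{2s}\le N/b$, it follows that

$$
P\Big(\sum_{s\le r}(1-b/N)^{r-s}d_s>\frac Q2\Big)\le\exp\Big\{-\frac{cQb}{L^2\lambda^2N}\Big\}\le e^{-cb/L^2}. \tag{14}
$$

Exclude these events for all $r$, and suppose that (12) and the left side of (13) hold.

The sum $Q_r$ has at most $N$ nonzero terms, and round $r$ removes the $b$ largest. What remains is at most $(1-b/N)Q_r$. Also, for real $h,h'$,

$$
\tau_\theta(h')^2\le\tau_\theta(h)^2+2\tau_\theta(h)(h'-h)+(h'-h)^2I(|h|>\theta\text{ or }|h'|>\theta).
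$$

Apply this to $h_j^r$ and $h_j^{r+1}$, and sum over $j\in J_{r+1}$. The last term is supported on the union of $S_r(\theta)\setminus B_r$ and $S_{r+1}(\theta)$. By (12), each of these two sets contributes at most $2b\lambda^2$. Thus, whenever $Q_r\le Q$,

$$
Q_{r+1}\le(1-b/N)Q_r+d_r+4b\lambda^2.
$$

Since $Q_0=0$, induction gives $Q_r\le Q/2+4N\lambda^2=Q$ for all $r$. Hence $|S_r(\theta+4\lambda)|\le Q/(16\lambda^2)=N/2$, which proves (13).

Start from $\theta=0$ and apply (13) for $k=k_0,k_0-1,\dots,1$. With $\theta_*=4\sum_{k=1}^{k_0}\lambda_k$, we get $|S_r(\theta_*)|\le b$ for all $r$. So every index that is not selected in round $r$ has $|h_j^r|\le\theta_*$. By (12), each sum in (11) is at most $\sqrt2\,b|A|_\infty$ in absolute value. Therefore $|V|_\infty\le2\theta_*+3\sqrt2\,b|A|_\infty$, and (9) follows. $\square$

**Proof of Proposition 2.** We may assume that $n$ is large. We may also assume that $u\le3\sqrt\ell$, because $w_n(3\sqrt\ell)\le n^{-2}$ and the left side of (10) is nonincreasing in $u$. Put

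$$
\varepsilon=\frac{M^4\ell^5}{\sqrt n},\qquad
\eta=\min\Big\{\frac1{2+u},\max(w,\varepsilon)\Big\},\qquad
t_*=\log\frac{\ell}{\eta^2},\qquad b=\lceil C_0\ell^3\rceil, \tag{15}
$$

where $C_0$ is a large constant fixed in Step 3. Since $M\ge1$ and $\varepsilon\le1/\ell$, we have $n^{-1/2}\le\varepsilon\le\eta$ and $t_*\le C\ell$. We say that an event holds *with overwhelming probability* if its complement has probability at most $C(np)^{-10}$.

*Step 1: reduction to one row.* Fix $1\le m<p$. Let $Y=(y_{jk})$ consist of the first $m$ rows of the data, and let $x\in\mathbb R^n$ be row $m+1$. We shall construct, jointly with $(Y,x)$, a vector $g\sim N(0,I_m)$ that is independent of $Y$ and satisfies

$$
\big|\tau_u(Yx/\sqrt n)-\tau_u(g)\big|_\infty\le C\{w\log(2+1/w)+\varepsilon\}, \tag{16}
$$

except with probability $C(np)^{-2}$.

This suffices. Given the data, draw these vectors independently for $m=1,\dots,p-1$, each from its conditional law given the first $m+1$ rows. Given the first $m$ rows, the $m$th vector is standard normal and independent of the earlier vectors. So all their coordinates are i.i.d. standard normal, and a union bound gives (10).

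*Step 2: interpolation.* Let $X(t)=(X_k(t))_{k\le n}$ consist of independent martingales from Lemma 4, independent of $Y$, with limit $x$. Let $G\sim N(0,I_m)$. Let $\zeta\in\mathbb R^m$ have i.i.d. coordinates, each the sum of an $N(0,1/\ell)$ variable and an independent variable with density proportional to $(1-s^2)_+^4$. Take $G$ and $\zeta$ independent of each other and of everything else. Define

$$
Z_t=\frac{YX(t)}{\sqrt n}+e^{-t/2}G+\eta\zeta,\qquad
D_t=\frac1nY\operatorname{diag}\big(\sigma_k^2(t)\big)Y^T-e^{-t}I_m. \tag{17}
$$

By mollifying $\tau_{u+\eta/2}$, choose a smooth function $\varphi$ with bounded derivatives such that $\varphi=0$ on $[-u,u]$, $0\le\varphi'\le1$ and $|\varphi-\tau_u|\le\eta$. For a smooth compactly supported function $f$ on $\mathbb R^m\times\mathbb R^{m\times n}$, put $F(z)=f(\varphi(z),Y)$. Itô's formula and Gaussian integration by parts give

$$
\frac d{dt}EF(Z_t)=\frac12E\langle D_t,\nabla^2F(Z_t)\rangle. \tag{18}
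$$

*Step 3: a velocity with small coordinates.* Fix $t\le t_*$ and put

$$
s_t=\max\big\{\eta,\ \min(e^{-t/2},1/(2+u))\big\}.
$$

Then $us_t\le1$. We can write $Z_t=Z'+s_t\zeta^*$, where $\zeta^*$ has i.i.d. coordinates and is independent of $(Z',Y,D_t)$. If $s_t=\eta$, take $\zeta^*=\zeta$. Otherwise $s_t\le e^{-t/2}$, and we take $\zeta^*$ standard normal by splitting $e^{-t/2}G$ into two independent Gaussian vectors.

Let $f_*$ be the density of $\zeta_1^*$, and let $\xi_*$ be its score. In both cases,

$$
E\xi_*^4\le C,\qquad E\exp\{\xi_*^2/(4\ell)\}\le2. \tag{19}
$$

This is clear in the normal case. In the other case, the score of a sum of independent variables is the conditional expectation, given the sum, of the score of either summand. The score $8s/(1-s^2)$ of the bounded summand gives the first bound, and the normal summand gives the second.

Next, we select a random set that contains all large coordinates. With independent uniform variables $U_j$ on $[0,1]$, define

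$$
\chi(z)=\exp\{-u(u-|z|)_+\},\qquad J=\{j\le m:U_j\le\chi(Z_{t,j})\}. \tag{20}
$$

If $j\notin J$, then $|Z_{t,j}|<u$. So only the indices in $J$ contribute to $\nabla F(Z_t)$ and $\nabla^2F(Z_t)$.

Condition on $Z'$, $Y$, $D_t$, $J$ and $(\zeta_j^*)_{j\notin J}$. The variables $\zeta_j^*$, $j\in J$, remain independent, with densities $f_j(s)$ proportional to $f_*(s)\chi(Z_j'+s_ts)$. The function $s\mapsto\log\chi(Z_j'+s_ts)$ is $1$-Lipschitz. Hence the score functions of $f_j$ and $f_*$ differ by at most $1$. Also $f_j(s)/f_*(s)\le Ce^{|s|}$, so this ratio has bounded norm in $L^2(f_*)$. By (19) and the Cauchy–Schwarz inequality, Proposition 1 applies with $\kappa\le C$ and $L\le C\sqrt\ell$.

Apply it to $A=(D_t)_{JJ}$. Put $W_{t,j}=\varphi'(Z_{t,j})V_j/(2s_t)$ for $j\in J$, and $W_{t,j}=0$ otherwise. This vector does not depend on $f$. By (8) and (18),

$$
\frac d{dt}Ef(\varphi(Z_t),Y)=E\big\langle W_t,\nabla_1f(\varphi(Z_t),Y)\big\rangle, \tag{21}
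$$

where $\nabla_1$ is the gradient in the first argument.

Lemma 5, proved at the end of this section, shows that the following bounds hold with overwhelming probability:

$$
|J|\le C(pe^{-u^2/2}+\ell),\qquad |D_t|_\infty\le Ce^{-t/2}\sqrt{\ell/n}, \tag{22}
$$

$$
\|(D_t)_{SB}\|\le Ce^{-t/2}\sqrt{\frac{N\log(e+p/N)+b\ell}{n}}. \tag{23}
$$

Here (23) holds for all $N\ge1$ and all disjoint $S,B$ with $|S|\le N$ and $|B|\le b$. These events are determined by the variables on which we have conditioned.

Let $k_0\ge0$ be the least integer for which $N_*=2^{k_0}b$ is at least the bound on $|J|$ in (22). Then $k_0\le C\ell$ and $pe^{-u^2/2}\le N_*\le C(pe^{-u^2/2}+b)$. Therefore

$$
\sum_{k=1}^{k_0}\sqrt{2^kb\log\Big(e+\frac p{2^kb}\Big)}\le C\sqrt{N_*\log\Big(e+\frac p{N_*}\Big)}\le C(1+u)\big(\sqrt p\,e^{-u^2/4}+\sqrt b\big).
$$

Choose $C_0$ so large that the right side of (9) is at most $(np)^{-10}$. Then (9), (22) and (23) give, with overwhelming probability,

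$$
|W_t|_\infty\le\Lambda_t:=C\,\frac{e^{-t/2}}{s_t}\Big(\frac w{1+u}+\frac{\ell^{7/2}}{\sqrt n}\Big). \tag{24}
$$

We always have $|D_t|_\infty\le M^4$. So Proposition 1(a) gives $(E|W_t|_\infty^2)^{1/2}\le CM^4p/\eta\le Cnp$. By the Cauchy–Schwarz inequality,

$$
E(|W_t|_\infty-\Lambda_t)_+\le C(np)^{-4}. \tag{25}
$$

*Step 4: the coupling.* The construction above is measurable in $t$. Apply Lemma 1 to $\Xi_t=(\varphi(Z_t),Y)$, with velocity $(W_t,0)$. The resulting path has the form $(\Pi(t),Y)$, with $Y$ constant in time. Jensen's inequality and (25) give

$$
E\Big(|\Pi(t_*)-\Pi(0)|_\infty-\int_0^{t_*}\Lambda_t\,dt\Big)_+\le C\ell(np)^{-4}.
$$

By Markov's inequality, except with probability $C(np)^{-2}$,

$$
|\Pi(t_*)-\Pi(0)|_\infty\le\eta+\int_0^{t_*}\Lambda_t\,dt. \tag{26}
$$

We have $e^{-t/2}/s_t\le(2+u)e^{-t/2}+\min(1,e^{-t/2}/\eta)$. The integral of this function is at most $C(1+u+\log(1/\eta))$, which is at most $C\ell$. Moreover, $\log(1/\eta)\le\log(2+u)+\log(2+1/w)$ and $\eta\le w+\varepsilon$. So the right side of (26) is at most $C\{w\log(2+1/w)+\varepsilon\}$.

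It remains to attach the two ends. The pair $(\Pi(0),Y)$ has the law of $(\varphi(G+\eta\zeta),Y)$. Draw $g$ from the conditional law of $G$ given this pair. Then $g$ is standard normal and independent of $Y$. Since $|\zeta|_\infty\le C$ with overwhelming probability, we have $|\tau_u(g)-\Pi(0)|_\infty\le C\eta$ with overwhelming probability.

In the same way, $(\Pi(t_*),Y)$ has the law of $(\varphi(Z_{t_*}),Y)$, and we draw $x$ from its conditional law given this pair. Then $(Y,x)$ has the law of the data. Each coordinate of $Y(x-X(t_*))/\sqrt n$ is a sum of independent centered terms, bounded by $2M^2/\sqrt n$, with total variance $e^{-t_*}=\eta^2/\ell$. Bernstein's inequality and the Gaussian tail bound show that $|Z_{t_*}-Yx/\sqrt n|_\infty\le C\eta$ with overwhelming probability. On this event, $|\tau_u(Yx/\sqrt n)-\Pi(t_*)|_\infty\le C\eta$. Together with (26), this proves (16). $\square$

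**Proof of Theorem 1.** We may assume that $n$ is large. Put $M_0=n^{1/10}$ in case (ii)(a), and $M_0=(40K\ell)^{1/\alpha}$ in case (ii)(b). Let $x_{ik}'$ be the variable $x_{ik}I(|x_{ik}|\le M_0)$, standardized to have mean $0$ and variance $1$. Then $|x_{ik}'|\le M:=3M_0$, the fourth moments are bounded, and $M^4\ell^6\le n^{1/2-c}$.

Apply Proposition 2 to this array and its sums $z_{ij}'$. Extend the coupling by drawing $(x_{ik})$ from its conditional law given $(x_{ik}')$. Since $\tau_u$ is $1$-Lipschitz, it remains to show that, with probability at least $1-Cn^{-c}$,

$$
\max_{i<j}\big(|\sqrt n\omega_{ij}-z_{ij}'|+|\sqrt n\hat\rho_{ij}-z_{ij}'|\big)\le n^{-c}/\ell. \tag{27}
$$

Bernstein's inequality gives $\max_{i<j}|z_{ij}'|\le C\sqrt\ell$ with overwhelming probability. We also use (1) and

$$
\sqrt n\omega_{ij}=z_{ij}-\sqrt n\,\bar x_i\bar x_j,\qquad \omega_{ii}=\frac1n\sum_kx_{ik}^2-\bar x_i^2. \tag{28}
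$$

In case (a), the variables $x_{ik}x_{jk}-x_{ik}'x_{jk}'$, $i\ne j$, are centered, with variance at most $Cn^{-1/5}$ and bounded $q$th moments. For $0<\delta<1/10$, Lemma 2 gives

$$
P\Big(\max_{i<j}|z_{ij}-z_{ij}'|>n^{-\delta}\Big)\le Cp^2\Big(n^{1-q/2+\delta q}+e^{-cn^{1/5-2\delta}}\Big).
$$

Since $q>2+4\gamma$, this is $O(n^{-c})$ when $\delta$ is small. Lemma 2, with $r=q$ and $r=q/2$, also gives $\max_i|\bar x_i|\le n^{-1/3}$ and $\max_i|n^{-1}\sum_kx_{ik}^2-1|\le n^{-\delta}$, except with probability $O(n^{-c})$. As $\ell\le C\log n$, (27) follows.

In case (b), $P(|x_{ik}|>M_0)\le2(np)^{-40}$. So, with overwhelming probability, no entry is truncated and $\max_{i,k}|x_{ik}-x_{ik}'|\le(np)^{-10}$. Bernstein's inequality for the truncated array then bounds all $|\bar x_i|$ and $|\omega_{ii}-1|$ by $C\sqrt{\ell/n}$. The left side of (27) is therefore at most $C\ell/\sqrt n$, which suffices. $\square$

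**Proof of Theorem 3.** We compare weighted counts of triangles, in the manner of [9]. Let $g$ be standard normal. Choose an odd, smooth, compactly supported function $\psi$ that vanishes on $[-K,K]$ and satisfies $E\psi'(g)=Eg\psi(g)=1$. For $u\le K$,

$$
|\psi(a)-\psi(a')|\le C\min\{1,|\tau_u(a)-\tau_u(a')|\}. \tag{29}
$$

For distinct $i,j,l$, let $H_{ij}^l$ be the conditional expectation of $\psi(z_{il})\psi(z_{jl})$ given rows $i$ and $j$. We first show that

$$
E\big|H_{ij}^l-z_{ij}/\sqrt n\big|\le C/n. \tag{30}
$$

Put $F(a,a')=\psi(a)\psi(a')$, $v_k=(x_{ik},x_{jk})^T/\sqrt n$ and $\Sigma=\sum_kv_kv_k^T$. In $F(\sum_kx_{lk}v_k)$, replace the $x_{lk}$ one at a time by standard normal variables, using Taylor's formula with a remainder of order four. The terms of order at most two cancel. The term of order three contains the expectation of $\nabla^3F$ at the sum of the other summands. As $\nabla^3F$ is odd, its expectation at any centered Gaussian vector is zero. A second replacement therefore bounds this expectation by $C\sum_k|v_k|^3$. Writing $\Phi(\Sigma)$ for the mean of $F$ under $N(0,\Sigma)$, we obtain

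$$
|H_{ij}^l-\Phi(\Sigma)|\le C\sum_k|v_k|^4+C\Big(\sum_k|v_k|^3\Big)^2\le C(1+\operatorname{tr}\Sigma)\sum_k|v_k|^4.
$$

The left side is bounded, and $P(\operatorname{tr}\Sigma>4)\le C/n$. So its expectation is at most $C/n$.

The function $\Phi$ has bounded second derivatives on the positive semidefinite matrices. Expanding at $I_2$, and using $E\psi(g)=0$ and $E\psi'(g)=1$, gives $\Phi(\Sigma)=\Sigma_{12}+O(\|\Sigma-I_2\|^2)$. Since $\Sigma_{12}=z_{ij}/\sqrt n$ and $E\|\Sigma-I_2\|^2\le C/n$, this proves (30). Because $H_{ij}^l$ is bounded, (30) also gives $E(H_{ij}^l)^2\le C/n$.

Let $\Psi$ and $\tilde\Psi$ be the symmetric matrices with zero diagonal and entries $\psi(z_{ij})$ and $\psi(g_{ij})$. By (30) and Lyapunov's central limit theorem, each term of $\operatorname{tr}\Psi^3$ with distinct indices has expectation $(1+o(1))/\sqrt n$, uniformly. Each term of $\operatorname{tr}\Psi^4$ with distinct indices has expectation of the form $EH_{ij}^lH_{ij}^{l'}=O(1/n)$. Hence, for $p_0\le p\le Kn$,

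$$
E\operatorname{tr}\Psi^3\ge\frac{cp^3}{\sqrt n},\qquad E\operatorname{tr}\tilde\Psi^3=0,\qquad E\operatorname{tr}\Psi^4+E\operatorname{tr}\tilde\Psi^4\le Cp^3.
$$

Now $\operatorname{tr}\Psi^3-\operatorname{tr}\tilde\Psi^3=\operatorname{tr}[(\Psi-\tilde\Psi)(\Psi^2+\Psi\tilde\Psi+\tilde\Psi^2)]$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\ne j}E\big(\psi(z_{ij})-\psi(g_{ij})\big)^2\ge cp^3/n. \tag{31}
$$

Finally, we pass from $z_{ij}$ to $\sqrt n\hat\rho_{ij}$. Except with probability $C/n$, we have $|n^{-1}\sum_kx_{ik}^2-1|\le1/4$ and $|\bar x_i|\le1/2$, and likewise for row $j$. On this event, (28) gives

$$
|\sqrt n\hat\rho_{ij}-z_{ij}|\le C|z_{ij}|\big(|\omega_{ii}-1|+|\omega_{jj}-1|\big)+C\sqrt n|\bar x_i\bar x_j|.
$$

Given row $i$, the mean of $z_{ij}^2$ is $n^{-1}\sum_kx_{ik}^2$. Also, $E(\omega_{ii}-1)^2\le C/n$ and $nE\bar x_i^2\bar x_j^2=1/n$. It follows that $E\min\{1,(\sqrt n\hat\rho_{ij}-z_{ij})^2\}\le C/n$. By (29), the left side of (31) is at most $Cp^2(E\min\{1,\Delta_n(u)^2\}+1/n)$. This proves (5) when $p_0$ is large. $\square$

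**Proof of Theorem 2.** Suppose that (4) holds. For each $\epsilon>0$,

$$
w_n(u_n+2\epsilon)^2\le C_\epsilon\frac pn\,e^{-(u_n+\epsilon)^2/2}\longrightarrow0.
$$

Theorem 1 gives couplings with $\Delta_n(u_n+2\epsilon)\to0$ in probability. Since $\Delta_n(u_n)\le\Delta_n(u_n+2\epsilon)+4\epsilon$, it suffices to let $\epsilon$ tend to zero slowly with $n$.

Conversely, suppose that (4) fails. Then there are $\epsilon,\delta>0$ and a subsequence along which $(p/n)e^{-(u_n+\epsilon)^2/2}\ge\delta$. We may assume that $p/n$ is bounded or tends to infinity along it. In the first case, $u_n$ is bounded and $p/n\ge\delta$. By Theorem 3, $\Delta_n(u_n)$ does not tend to zero in probability.

In the second case, put

$$
\pi=P(|g_{12}|>u_n+\epsilon/4)\ge c_\epsilon e^{-(u_n+\epsilon/2)^2/2}.
$$

Then $p\pi/n\to\infty$. This is clear along subsequences where $u_n$ is bounded, and it follows from $p\pi/n\ge c_\epsilon\delta e^{\epsilon u_n/2}$ where $u_n\to\infty$.

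Let $\Gamma$ be the symmetric matrix with zero diagonal and entries $\operatorname{sgn}(g_{ij})I(|g_{ij}|>u_n+\epsilon/4)$. If $\Delta_n(u_n)\le\epsilon/8$, then $\Gamma_{ij}\sqrt n\hat\rho_{ij}\ge\epsilon/8$ whenever $\Gamma_{ij}\ne0$. The matrix $R_n$ is positive semidefinite with trace $p$, so this implies

$$
\frac\epsilon8\sum_{i\ne j}\Gamma_{ij}^2\le\sqrt n\operatorname{tr}(\Gamma R_n)\le\sqrt n\,p\|\Gamma\|. \tag{32}
$$

The sum on the left is $(1+o_P(1))p^2\pi$. By Lemma 3 and $\log p\le Cn$, the right side is $O_P(p\sqrt{np\pi})=o_P(p^2\pi)$. Thus $P(\Delta_n(u_n)\le\epsilon/8)\to0$ along the subsequence, whatever the couplings. The three special cases are restatements of (4). $\square$

**Proof of Corollaries 1 and 2.** For Corollary 1, take $u=\sqrt{3\log p}$ in Theorem 1. Then $w\le Cp^{-1/5}n^{-1/2}$, so $\sqrt{\log p}\,\Delta_n(u)\to0$ in probability. Since $\max_{i<j}|g_{ij}|=(2+o_P(1))\sqrt{\log p}$, both $nL_n^2$ and $nT_n^2$ equal $\max_{i<j}g_{ij}^2+o_P(1)$. Now (6) follows from independence and

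$$
\binom p2P\big(g_{12}^2>4\log p-\log\log p+t\big)\longrightarrow\frac{e^{-t/2}}{\sqrt{8\pi}}.
$$

For Corollary 2, write $u=u_n$. We have $\pi_n\asymp e^{-u^2/2}/(1+u)$, $\log(e/\pi_n)\asymp(1+u)^2$ and $u\le C\sqrt{\log p}$. At the level $v=(u-1/(1+u))_+$,

$$
w_n(v)^2\le C(1+u)^5p\pi_n/n=o\big((1+u)^{-3}\big).
$$

Since $w\log(2+1/w)\le Cw^{2/3}$ for $w\le1$, Theorem 1 gives numbers $\delta_n=o(1/(1+u))$ and couplings with $P(\Delta_n(v)\le\delta_n)\to1$. On this event, $\mathcal G_n$ lies between the graphs $\{|g_{ij}|>u+\delta_n\}$ and $\{|g_{ij}|>u-\delta_n\}$. Their edge probabilities are $(1+o(1))\pi_n$. $\square$

We finish with the estimates that were used in Step 3.

**Lemma 5.** In the setting of the proof of Proposition 2, for each $t\in[0,t_*]$, the bounds (22) and (23) hold with overwhelming probability.

*Proof.* Put $\nu=ne^{-t}$. By (15), $\nu\ge n\eta^2/\ell\ge M^8\ell^9$.

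We first bound $|J|$. By Bernstein's inequality, with overwhelming probability,

$$
|X(t)|^2/n\le1-e^{-t}+C\sqrt{\ell/n}.
$$

Condition on such a value of $X(t)$. The events $\{j\in J\}$ are then independent. We have $\log Ee^{\lambda y_{jk}}\le\lambda^2(1+|\lambda|M)/2$ for $|\lambda|M\le1$, and $\log Ee^{\lambda\zeta_j}\le\lambda^2$. Since $u\le3\sqrt\ell$ and $u\eta\le1$,

$$
\log Ee^{\pm uZ_{t,j}}\le\frac{u^2}2\Big\{\frac{|X(t)|^2}n\Big(1+\frac{uM^2}{\sqrt n}\Big)+e^{-t}\Big\}+u^2\eta^2\le\frac{u^2}2+C.
$$

As $\chi(z)\le e^{u|z|-u^2}$, each index belongs to $J$ with probability at most $Ce^{-u^2/2}$. Chernoff's inequality gives the first bound in (22).

By (7), each entry of $nD_t$ is a sum of independent centered variables, bounded by $M^4$, with total variance at most $C\nu$. With overwhelming probability, Bernstein's inequality bounds all entries by $C(\sqrt{\nu\ell}+M^4\ell)\le C_1\sqrt{\nu\ell}$. This is the second bound in (22).

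For (23), fix a nonempty set $B$ with $|B|\le b$, and a vector $a$ in a $1/2$-net of the unit sphere of $\mathbb R^B$ with at most $5^b$ points. There are at most $e^{Cb\ell}$ pairs $(B,a)$. Put

$$
c_k=\sigma_k^2(t)\sum_{l\in B}a_ly_{lk},\qquad
\theta_j=\frac1{\sqrt\nu}\sum_kc_ky_{jk}=\frac n{\sqrt\nu}\sum_{l\in B}(D_t)_{jl}a_l\quad(j\notin B).
$$

The $c_k$ are independent, with $c_k^2\le M^6b$ and $\sum_kEc_k^2\le K\nu$. So $\sum_kc_k^2\le C\nu$, except with probability $\exp\{-\nu/(M^6b)\}\le e^{-c\ell^6}$. This is small enough for a union bound over $(B,a)$.

Condition on such values of the $c_k$. The $\theta_j$ are independent, and Bernstein's inequality gives

$$
P(|\theta_j|>s)\le2\exp\Big\{-\frac{cs^2}{1+sM^4\sqrt{b/\nu}}\Big\}\le2e^{-c's^2}\qquad\text{for }0\le s\le C_1\sqrt{b\ell}.
$$

Hence $\hat\theta_j=\theta_jI(|\theta_j|\le C_1\sqrt{b\ell})$ satisfies $Ee^{c\hat\theta_j^2}\le2$. For a set $S$ of size $N$ disjoint from $B$, it follows that $P(\sum_{j\in S}\hat\theta_j^2>s)\le2^Ne^{-cs}$. There are at most $(ep/N)^N$ such sets. A union bound shows that, with overwhelming probability,

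$$
\sum_{j\in S}\hat\theta_j^2\le C\{|S|\log(e+p/|S|)+b\ell\}
$$

for all $B$, $a$ and nonempty $S$. On the event $|nD_t|_\infty\le C_1\sqrt{\nu\ell}$, we have $\hat\theta_j=\theta_j$ in every case. Finally,

$$
\|(D_t)_{SB}\|\le\frac{2\sqrt\nu}{n}\max_a\Big(\sum_{j\in S}\theta_j^2\Big)^{1/2},
$$

and $N\log(e+p/N)$ is increasing in $N$. This proves (23). $\square$
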